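# On a Newton Method for Continuous Subanalytic Equations: Global and Superlinear Convergence without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-smooth equations $F(x)=0$ in $\mathbb R^m$ with $F$ continuous and subanalytic. A Newton method with extrapolation and restarts is shown to converge globally to a zero, with Q-order greater than one, whenever a zero exists and a parameter vector lies outside a null set. No descent or closure condition, error bound, isolatedness or nonsingularity is required. In this generality the Newton systems have size $2^m$, and the starting values come from finitely many grid searches. For locally Lipschitz $F$ satisfying a Leray–Schauder bound, systems with $m$ equations suffice and no grid is needed. This covers all variational inequalities with analytic data on bounded boxes. The order, and the work preceding the fast phase, depend on the problem and are not estimated. Subanalyticity cannot be replaced by $C^\infty$ smoothness.

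## 1 Introduction

Our subject is the global and superlinear convergence of Newton methods for $F(x)=0$, where $F:\mathbb R^m\to\mathbb R^m$ need not be differentiable. Two model problems are the variational inequality on a box $\mathcal C$, for which

$$F(x)=x-\operatorname{Proj}_{\mathcal C}(x-f(x)),\tag{1.1}$$

and the optimality condition of regularized $\ell^1$-minimization, for which

$$F_i(x)=f_i(x)+\frac{x_i-\bar x_i}{\max(\alpha,|x_i-\bar x_i|)},\qquad \alpha>0.\tag{1.2}$$

Let $\theta=|F|^2$, and let $\partial_BF(x)$ be the set of limits of Jacobians of $F$ at points tending to $x$. Ito and Kunisch [IK], building on [HPR, Q], take a semi-smooth Newton step when it reduces $|F|$ by a fixed factor, and an Armijo step along a direction $d(x)$ otherwise. For locally Lipschitz, directionally differentiable $F$ they assume the following.

- (A.1) The set $S=\{x:|F(x)|\le|F(x^0)|\}$ is bounded.
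- (A.2) There are $\bar\sigma,b>0$ with $\theta'(x;d(x))\le-\bar\sigma\theta(x)$ and $|d(x)|\le b|F(x)|$ on $S$.
- (A.3) The first inequality holds, with Clarke's directional derivative, at all limits of pairs $(x,d(x))$, $x\in S$.

**Theorem 1.1** ([IK, Theorem 2.1]). *Under (A.1)–(A.3), every accumulation point $x^*$ of the iterates is a zero of $F$. If also $|h|\le c|F'(x^*;h)|$ for all $h$, the whole sequence converges. If, further, $F$ is semi-smooth at $x^*$, all elements of $\partial_BF(x^*)$ are nonsingular and $b$ is large enough, the convergence is superlinear.*

We show that for subanalytic $F$, and with a different globalization, all these hypotheses can be replaced by the existence of a zero. The maps (1.1) and (1.2) are subanalytic whenever $f$ is analytic, or continuous and semialgebraic. Locally Lipschitz subanalytic maps are semi-smooth [BDL], but their zeros can be very degenerate. For example,

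$$F(x)=\big(|x_2-\sin x_1|+x_1^{10},\ 0\big)$$

is non-smooth at its zero, has only singular generalized Jacobians, has degree zero, and admits no Lipschitz error bound. Our result applies to it, using only values of $F$ and of its first derivative.

Later work has relaxed the hypotheses of Theorem 1.1 in several ways. Descent directions for complementarity problems are obtained from convex polyhedra in [DFG]. Superlinear convergence to nonisolated solutions is proved in [FFH, CD] under a Lipschitz error bound and further conditions on the linearizations. The results of [ADPS] use a Polyak–Łojasiewicz inequality, and those of [LW] a Hölderian error bound. Homotopy methods [CMY, ALY, BW] need no descent condition, but do not by themselves give fast convergence to a degenerate zero.

Singular zeros of smooth systems can be treated by deflation if they are isolated [LVZ], or by extrapolating the fractional power series of a homotopy path [MSW]. A superlinear endgame for polynomial systems of corank one is given in [KKZ]. Expansions of this kind also give superlinear interior point methods for degenerate sufficient linear complementarity problems [SWM].

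We take the extrapolation idea from [MSW] and the generic homotopy from [CMY, ALY]. Keeping several points in different smooth pieces of a function is an idea used in [LWy] near nondegenerate minimizers. The main new ingredient is a square system on a binary tree of points. It has a regular solution path leading to a zero for every solvable continuous subanalytic equation, whatever its degree and its kinks.

Section 2 contains the convergence theorem. Section 3 treats the case in which $m$ unknowns suffice and applies it to (1.1) and (1.2). The tree system is analyzed in Section 4. Section 5 shows that smoothness is no substitute for subanalyticity. The rest of this section collects the tools and specifies the algorithm.

Throughout, $F$ is continuous and its graph is subanalytic. We write $Z=F^{-1}(0)$. The word *definable* means globally subanalytic, and the restriction of $F$ to any ball or cube is definable. We use the following facts [D1, D2, DM].

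- (F.1) Semialgebraic sets are definable, and so is every set described by a first-order formula in definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- (F.2) Given finitely many definable sets and maps on $\mathbb R^r$, there is a finite partition into cells such that each set is a union of cells and each map is $C^2$ on each cell of its domain. The projections of the cells form such a partition of $\mathbb R^{r-1}$. The cells over a projected cell are graphs of strictly ordered continuous functions and the bands which these delimit.
- (F.3) Definable maps do not increase dimension. A definable set of dimension less than $r$ in $\mathbb R^r$ is null, and all but finitely many of its fibers over the first coordinate have dimension less than $r-1$.
- (F.4) If $\varphi:(0,\varepsilon)\to\mathbb R^r$ is bounded and definable, then $\varphi(t^p)$ extends analytically to $t=0$ for some positive integer $p$. In particular, a positive definable function exceeds some power $t^B$ for small $t>0$.

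At each point the method may evaluate $F(x)$ and a matrix $V(x)$, which must equal $F'(x)$ if $F$ is $C^1$ near $x$. For locally Lipschitz $F$, any $V(x)\in\partial_BF(x)$ qualifies. Arithmetic is exact.

Newton steps are applied to a system $H_n(z,\mu)=0$ in $\mathbb R^D$, which depends on $\mu\in(0,1)$, a positive integer $n$ and a fixed vector $v$. A coordinate projection $X:\mathbb R^D\to\mathbb R^m$ gives the approximate zero. We use two such embeddings.

*Direct embedding.* Here $D=m$, $X=I$, $v\in\mathbb R^m$, and, independently of $n$,

$$H_n(z,\mu)=F(z)+\mu(z-v).\tag{1.3}$$

*Lifted embedding.* Here $D=2^m$ and $v\in[-1,1]^D$. The vector $z$ consists of a number $\lambda$ and of one number $a_w$ for each binary word $w$ of length $0,\dots,m-1$. For $\omega\in\{0,1\}^m$ define $x_\omega\in\mathbb R^m$ by

$$(x_\omega)_i=a_{\omega_1\dots\omega_{i-1}}+\omega_ih_i,\qquad i=1,\dots,m,$$

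and set $Xz=x_{0\dots0}$. The component of $H_n$ with index $\omega$ is

$$\frac{\theta(x_\omega)}{\mu}+|x_\omega|^2+\sum_{i=1}^m\omega_ie_i-\lambda-\delta v_\omega,\tag{1.4}$$

where

$$(h_1,e_1,\dots,h_m,e_m,\delta)=\big(\mu^n,\mu^{n^2},\dots,\mu^{n^{2m+1}}\big).\tag{1.5}$$

The *evaluation points* of $z$ are $z$ itself in (1.3) and the points $x_\omega$ in (1.4). For given $n$ and $p$, the Newton step is

$$\mathcal N_t(y)=y-A^{-1}H_n(y,t^p),$$

where $A$ is the formal derivative of $H_n(\cdot,t^p)$ at $y$, with $V$ in place of $F'$. For (1.3) this is $A=V(y)+t^pI$.

We also need starting values $y_j(n,\mu)$, $j=1,2,\dots$. In the *grid start*, $y_j$ minimizes $|H_n(\cdot,\mu)|$ over the points of $j^{-1}\mathbb Z^D$ with norm at most $n$. The *path start* for (1.3) uses only linearizations and is described in Section 3.1.

**Algorithm.** Go through the quintuples $(n,p,N,l,j)$ of positive integers with $N\ge2$ in any fixed enumeration. For each of them put

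$$\rho=1+\frac1{4N},\qquad \rho'=1+\frac1{8N},\qquad t_0=2^{-l},\qquad t_{k+1}=t_k^{\rho},$$

and perform the following *run*. Write $x^k=Xz^k$ and $r_k=|x^{k+1}-x^k|$.

(i) Set $z^0=y_j(n,t_0^p)$. For $k=1,\dots,N-1$, obtain $z^k$ from $z^{k-1}$ by lowering $t$ from $t_{k-1}$ to $t_k$ in equal decrements of size at most $t_k^N$, applying $\mathcal N_t$ after each decrement.

(ii) For $k=N-1,N,\dots$, let $P_k$ be the polynomial of degree less than $N$ with $P_k(t_i)=z^i$ for $k-N<i\le k$. Set

$$z^{k+1}=\mathcal N_{t_{k+1}}\big(P_k(t_{k+1})\big)$$

and test whether

$$r_k\le\min\big(\tfrac12,\ r_{k-1}^{\rho'}\big)\qquad\text{and}\qquad|F(x^{k+1})|\le\frac1{|\log t_{k+1}|}.\tag{1.6}$$

The run is abandoned as soon as a Newton matrix is singular or (1.6) fails. The Algorithm stops if some $x^k$ is a zero of $F$.

## 2 Extrapolated Newton Method and Globalization

We say that the Algorithm *succeeds* if it abandons only finitely many runs, and its last run either stops at a zero or converges to some $x^*\in Z$ with

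$$|x^{k+1}-x^*|\le2\,|x^k-x^*|^{\rho'}\quad\text{for all large }k.\tag{2.1}$$

**Theorem 2.1.** *Let $F:\mathbb R^m\to\mathbb R^m$ be continuous and subanalytic.*

(a) *If $F$ has a zero, then the Algorithm with the lifted embedding and the grid start succeeds for almost every $v\in[-1,1]^D$.*

(b) *Let $F$ be locally Lipschitz and $V(x)\in\partial_BF(x)$. Then the Algorithm with the direct embedding and the path start succeeds for almost every $v\in\mathbb R^m$ such that*

$$C_v=\{x:\ F(x)+\mu(x-v)=0\text{ for some }\mu>0\}\ \text{ is bounded.}\tag{2.2}$$

(c) *Whenever the Algorithm succeeds, it reaches a point within distance $\varepsilon$ of a zero after $O(\log\log(1/\varepsilon))$ evaluations of $F$ and $V$ and linear solves, as $\varepsilon\to0$. The constant depends on $F$, $v$ and the choices made in the Algorithm.*

*Proof.* (a), (b). In both cases we have the following property.

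(S) There is $n$ such that, for all sufficiently small $\mu$, the sequence $y_j(n,\mu)$ has an accumulation point $z$ with $|z|\le n$ and $H_n(z,\mu)=0$.

In case (a), Theorem 4.1 provides a solution with $|z|\le n$. The grids become dense in this ball, so $|H_n(y_j,\mu)|\to0$ and (S) follows. In case (b), (S) holds for almost every $v$ satisfying (2.2) by Theorem 3.1.

Let $v$ also lie outside the null set of Lemma 2.1 below, and fix $n$ as in (S). For small $\mu$ the solutions with $|z|\le n$ form finitely many regular branches. By (F.4) we can choose $p$ such that all of them are analytic at $0$ as functions of $t=\mu^{1/p}$. Choose $N$, and then $l$, so large that Lemma 2.2 applies to every branch and (S) applies to $\mu=t_0^p$. By (S), some $y_j(n,t_0^p)$ is within $t_0^N$ of the point of one of the branches at $\mu=t_0^p$. By Lemma 2.2 the run $(n,p,N,l,j)$ is not abandoned. Hence there is a first run which is not abandoned.

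Suppose that this run does not stop. By (1.6), $r_k\to0$ with order $\rho'$, so $x^k$ converges to some $x^*$, and $F(x^*)=0$. If $r_k=0$ for some $k\ge N-1$, then $x^k=x^*$ and the run would have stopped. Thus $r_k>0$ and $r_{k+1}/r_k\to0$. This implies $|x^k-x^*|/r_k\to1$, and (2.1) follows from (1.6).

(c) The abandoned runs and step (i) of the last run require finite work, independent of $\varepsilon$. Each iteration in (ii) requires one linear solve and at most $2^m+1$ evaluations of $(F,V)$. The bound follows from (2.1). $\square$

Let $U$ be the open set of points $x\notin\partial Z$ near which $F$ is $C^2$. We call $z$ *regular* for $H_n(\cdot,\mu)$ if all its evaluation points lie in $U$ and $\partial_zH_n(z,\mu)$ is nonsingular. This property does not involve $v$. A *regular branch* is a definable curve $z(\mu)$ of regular solutions with $|z(\mu)|\le n$, defined for small $\mu>0$.

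**Lemma 2.1.** *For either embedding, almost every $v$ has the following property. For each $n$ and all sufficiently small $\mu$, the solutions of $H_n(z,\mu)=0$ with $|z|\le n$ form finitely many regular branches.*

*Proof.* Fix $n$. After division by $\mu$ in (1.3), or by $\delta$ in (1.4), the equation reads $G(z,\mu)=v$. The map $G$ is definable for bounded $z$ and does not depend on $v$.

By (F.2), the complement of $U$ in any ball has dimension less than $m$. Fix $\mu$. Each evaluation point is a surjective affine function of $z$. Hence the $z$ with $|z|\le n$ that have an evaluation point outside $U$ form a definable set of dimension less than $D$. Its image under $G(\cdot,\mu)$ is null by (F.3). At the other points $G(\cdot,\mu)$ is $C^2$, and its critical values are null by Sard's theorem.

By Fubini's theorem, the definable set

$$\{(\mu,G(z,\mu)):\ 0<\mu<1,\ |z|\le n,\ z\text{ not regular}\}$$

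is therefore null, and so is its fiber over almost every $v$. Such a fiber is finite by (F.1). For these $v$ and small $\mu$, all solutions in the ball are regular. They are then isolated and finite in number, and by (F.2) they form finitely many definable curves. Finally, take the union of the exceptional sets over $n$. $\square$

**Lemma 2.2.** *Let $z(\mu)$ be a regular branch such that $\zeta(t)=z(t^p)$ is analytic at $0$. For every sufficiently large $N$ there is $\bar t>0$ such that a run with $t_0\le\bar t$ and $|z^0-\zeta(t_0)|\le t_0^N$ is not abandoned.*

*Proof.* We first quantify the convergence of Newton's method along the branch. For each small $t$, consider the numbers $r\in(0,1]$ such that every $y$ with $|y-\zeta(t)|\le r$ is regular for $H_n(\cdot,t^p)$ and satisfies

$$|\mathcal N_t(y)-\zeta(t)|\le r^{-1}|y-\zeta(t)|^2.$$

This property passes to smaller $r$, and it holds for some $r>0$ by the classical Newton estimate. The supremum of these $r$ is a positive definable function of $t$. By (F.4) there is $B\ge1$ such that $r=t^B$ has the property for all small $t$.

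Fix $N>2B$. Constants below may depend on $N$, but not on $k$ or $t_0$. Since $3N/4>B$ and $3N/2-B>N$, for every constant $C$ and all sufficiently small $t$ we have

$$|y-\zeta(t)|\le Ct^{3N/4}\quad\Longrightarrow\quad\mathcal N_t(y)\text{ is defined and }|\mathcal N_t(y)-\zeta(t)|\le t^N.\tag{2.3}$$

We claim that for small $t_0$

$$|z^k-\zeta(t_k)|\le t_k^N\quad\text{for all }k.\tag{2.4}$$

Consider a decrement from $t'$ to $t$ in step (i). Then $t'-t\le t^N$, so $t'\le2t$. If the current point is within $(t')^N$ of $\zeta(t')$, it is within $(2^N+L)t^N$ of $\zeta(t)$, where $L$ is a Lipschitz constant of $\zeta$. By (2.3) the next point is within $t^N$ of $\zeta(t)$. This proves (2.4) for $k<N$.

For step (ii), take $t_0$ so small that $t_{i+1}\le t_i/2$ for all $i$. For distinct $i,i'\le k$ we then have

$$\frac{|t_{k+1}-t_{i'}|}{|t_i-t_{i'}|}\le2.$$

Thus each Lagrange weight in $P_k(t_{k+1})$ is at most $2^{N-1}$ in absolute value. By induction the data have errors at most $t_{k-N+1}^N$. The interpolation error for the analytic function $\zeta$ is also $O(t_{k-N+1}^N)$. Since $\rho^N<4/3$, we have $t_{k-N+1}\le t_{k+1}^{3/4}$, and so

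$$|P_k(t_{k+1})-\zeta(t_{k+1})|\le Ct_{k+1}^{3N/4}.$$

Now (2.3) gives (2.4) for $k+1$.

It remains to check (1.6). Put $x^*=X\zeta(0)$. Along the branch, $|F(Xz)|=O(\mu)$ in case (1.3), and $\theta(Xz)\le(n+1)\mu$ in case (1.4). Hence $x^*\in Z$.

If $X\zeta$ is constant, then $x^*$ is an evaluation point of a regular solution. It therefore lies in $Z\setminus\partial Z$, the interior of $Z$. For small $t_0$ the Algorithm then stops at $x^0$.

Otherwise $X\zeta(t)=x^*+ct^q+O(t^{q+1})$ with $c\ne0$ and $q\ge1$. We require in addition $N>q$. For small $t_0$, (2.4) gives

$$\tfrac14|c|\,t_k^q\le r_k\le2|c|\,t_k^q\quad\text{for all }k.$$

Since $t_k=t_{k-1}^\rho$ and $\rho'<\rho$, the first test in (1.6) holds for all $k\ge1$ once $t_0$ is small. The definable function $r\mapsto\max_{|x-x^*|\le r}|F(x)|$ tends to zero as $r\to0$, so by (F.4) it is $O(r^\beta)$ for some $\beta>0$. Thus $|F(x^k)|\le Ct_k^\beta$, which gives the second test for small $t_0$. $\square$

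**Remark 2.1.** (i) Conditions (A.1)–(A.3) imply that a zero exists. For subanalytic $F$, the hypothesis of Theorem 2.1(a) is therefore weaker than that of the first assertion of Theorem 1.1, while (2.1) is stronger than its last assertion. The algorithms differ, and Theorem 1.1 also covers maps which are not subanalytic.

(ii) The proof uses the starting procedure only through (S), so any solver with this property may be used. For example, let $F$ have nonzero Brouwer degree at $0$ on a bounded open set. Then (1.3) has a zero in that set for small $\mu$, and the direct embedding with the grid start succeeds for almost every $v$.

(iii) Part (a) and its proof hold unchanged for any number of equations in $m$ unknowns.

(iv) The result is asymptotic. The order $\rho'$ may be close to one, and we give no bound on the work spent before step (ii) of the last run.

## 3 The Direct Embedding

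In this section $F$ is also locally Lipschitz and $V(x)\in\partial_BF(x)$. We show that under (2.2) the starting values can be computed from linearizations alone.

### 3.1 The Path Start

For $u=(x,\tau)\in\mathbb R^{m+1}$ put

$$\Phi(u)=x+\tau F(x),\qquad J(u)=\big[\,I+\tau V(x),\ F(x)\,\big].$$

If $J(u)$ has rank $m$, let $T(u)$ be the unit vector in its kernel which gives a positive determinant when appended to $J(u)$ as last row. Otherwise put $T(u)=0$. Define

$$u_0=(v,0),\qquad u_{i+1}=u_i+j^{-1}T(u_i),\qquad 0\le i<j^2.\tag{3.1}$$

Let $y_j(n,\mu)$ minimize $|H_n(\cdot,\mu)|$ among the $x$-components of the $u_i$ with $|x|\le n$. If there are none, put $y_j=0$.

This is Euler's method on a homotopy path. The following argument adapts the transversality method of [CMY, ALY] to subanalytic maps.

**Theorem 3.1.** *For almost every $v$ satisfying (2.2), the path start has property (S).*

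*Proof.* We work in an open ball of integer radius $n$ which contains $v$ and $\overline{C_v}$. There are countably many such balls.

We use the projection formula of [BDLS], applied to the coordinates of $F$. It gives a partition of the ball into finitely many $C^2$ manifolds, called strata, such that the frontier of each stratum is a union of strata of lower dimension. Moreover, $F$ is $C^2$ on each stratum $M$, and for $x\in M$ every element of $\partial_BF(x)$ agrees on $T_xM$ with the derivative of $F|_M$.

By Sard's theorem we may assume that $v$ is a regular value of $\Phi$ on each $M\times\mathbb R$. Then $\Gamma=\Phi^{-1}(v)$ lies over strata of dimension $m$ or $m-1$ only. We claim that each $u^*\in\Gamma$ has a neighborhood $O$ with a $C^1$ function $\psi$, $\psi(u^*)=0$, such that:

1. $(\nabla\psi,T)\ge c>0$ on $O$;
2. $\psi$ is injective on $\Gamma\cap O$;
3. on $O\cap\{\psi\ne0\}$, $\Phi$ is $C^1$ with derivative $J$, and $T$ is continuous.

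Over an open stratum take $\psi(u)=(T(u^*),u-u^*)$. Over a stratum of dimension $m-1$ take a local defining function of $M\times\mathbb R$. In both cases all possible matrices $J(u^*)$ restrict to the same isomorphism $A$ on $\nabla\psi(u^*)^\perp$.

In a positively oriented orthonormal basis whose last vector points along $\nabla\psi(u^*)$, write $J=[A,b]$ and $T=(w,\sigma)$. Then $Aw+\sigma b=0$, so $\sigma\ne0$, and the determinant defining the orientation equals $(\det A)/\sigma$. The sign of $\sigma$ is thus independent of the choice of $V$, and we choose the sign of $\psi$ accordingly. Compactness and upper semicontinuity of $\partial_BF$ give properties 1 and 3. In coordinates which flatten the level sets of $\psi$, the restriction of $\Phi$ to each level set is $C^1$, with derivative close to one fixed isomorphism. It is therefore injective if $O$ is small, which gives property 2.

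Parametrize the polygon (3.1) so that $u_i$ is reached at time $i/j$. As $j\to\infty$, a subsequence converges locally uniformly to a $1$-Lipschitz curve $u(s)=(x(s),\tau(s))$, $s\ge0$. While this curve is in $O$, the function $\psi(u(s))$ increases at rate at least $c$. Except at the one time at which $\psi$ may vanish, property 3 gives $u'=T(u)$. Hence $\Phi(u(s))$ is constant there.

The only point of $\Gamma$ with $\tau=0$ is $(v,0)$. At this point $T$ is continuous and is a positive multiple of $(-F(v),1)$. So the curve enters $\{\tau>0\}$ and cannot return to $(v,0)$. By continuation, $u(s)\in\Gamma$, $\tau(s)>0$ and $x(s)\in C_v$ for all $s>0$.

The curve is locally injective by property 1. Suppose that $u(s_1)=u(s_2)$ with $s_1<s_2$, and take $s_2$ minimal. Then $s_1>0$. By properties 1 and 2, the arcs just before $s_1$ and just before $s_2$ coincide, which contradicts minimality. Thus $u$ is injective.

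If $\tau$ were bounded, $u(s)$ would have an accumulation point $u^*\in\Gamma$ as $s\to\infty$. By properties 1 and 2, each sufficiently close approach to $u^*$ passes through $u^*$. This contradicts injectivity.

Hence for every $\mu>0$ the curve reaches a point $(x,1/\mu)$, where $|x|<n$ and $H_n(x,\mu)=0$. Along the subsequence we obtain $|H_n(y_j,\mu)|\to0$, and (S) follows. $\square$

### 3.2 Box Constraints and $\ell^1$-Minimization

**Theorem 3.2.** *Let $F$ be locally Lipschitz and subanalytic. The Algorithm with the direct embedding and the path start succeeds for almost every $v$ in each of the following cases:*

(a) *$F$ is given by (1.1) with a bounded box $\mathcal C$;*

(b) *$F$ is given by (1.2), and for each $v$ we have $(f(x),x-v)\ge0$ when $|x|$ is large;*

(c) *$F$ is monotone and has a zero.*

*Proof.* We verify (2.2). Let $x\in C_v$. In case (a),

$$(1+\mu)x=\operatorname{Proj}_{\mathcal C}(x-f(x))+\mu v,$$

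so $x$ lies in the convex hull of $\mathcal C\cup\{v\}$. In case (b), $(F(x),x-v)=-\mu|x-v|^2\le0$, whereas $(F(x)-f(x),x-v)\to\infty$ as $|x|\to\infty$. In case (c), monotonicity gives $(x-v,x-\hat x)\le0$ for any $\hat x\in Z$. $\square$

In particular, every variational inequality with analytic $f$ on a bounded box is solved superlinearly from almost every initial point $v$. Eventually one linear system of size $m$ is solved per iteration. No condition on $f'$, such as the diagonal dominance of [IK, Section 3], is needed.

## 4 The Lifted Embedding

The direct equation may have no bounded solutions as $\mu\to0$, as happens for almost every $v$ in the example of the Introduction. The lifted equation does not have this defect.

**Theorem 4.1.** *Let $F$ be continuous and subanalytic, and suppose that it has a zero. For every sufficiently large $n$ there is $\mu_n>0$ such that the lifted equation $H_n(z,\mu)=0$ has a solution with $|z|\le n$ for all $\mu\in(0,\mu_n)$ and all $v\in[-1,1]^D$.*

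The idea is visible for $m=1$. If a function $g$ has a strict local minimum, then $g(a)-g(a+h)$ changes sign as $a$ passes it, whether or not $g$ is smooth there. We repeat this construction in each coordinate, on successively smaller scales.

Call $\mathcal A\subset(0,1)^{r+1}$ *thick* if $(s_0,\dots,s_r)\in\mathcal A$ holds for all sufficiently small $s_0$, all sufficiently small $s_1$, and so on up to $s_r$. Each threshold may depend on the preceding variables. Finite intersections of thick sets are thick.

### 4.1 Solvability for Separated Scales

In this subsection we disregard (1.5) and treat $s=(\mu,h_1,e_1,\dots,h_m,e_m,\delta)$ as a free parameter.

**Lemma 4.1.** *If $F$ has a zero, there is a constant $K$ such that the following set is definable and thick: the set of $s\in(0,1)^{2m+2}$ for which, for every $v\in[-1,1]^D$, the expressions (1.4) have a common zero with $|z|\le K$.*

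*Proof.* Definability follows from (F.1). Let $R$ be the norm of a zero of $F$, put $Q=[-R-2,R+2]$, and fix $\mu$. Define continuous definable functions $g_i$ on $Q^i$ by

$$g_m(x)=\frac{\theta(x)}\mu+|x|^2,\qquad g_{i-1}(y)=\min_{\xi\in Q}g_i(y,\xi).$$

Let $c_i(y)$ be the *least* minimizer in this formula. Note that $g_0\le R^2$ and $g_i(y)\ge|y|^2$.

Take a cell decomposition compatible with all the sets $\operatorname{graph}(c_i)\times\mathbb R^{m-i}$. Let $U_i$ be the union of the open cells of the induced decomposition of $\mathbb R^i$, with $U_0=\mathbb R^0$. Over each open cell contained in $Q^{i-1}$, the graph of $c_i$ is a cell. Hence $c_i$ is continuous there, and the two bands adjacent to its graph lie in $U_i$.

*Choice of the scales.* We construct compact sets $Y_i\subset U_i\cap Q^i$ and tolerances $\kappa_i$ such that

$$g_i\le R^2+\kappa_1+\dots+\kappa_i<R^2+1\quad\text{on }Y_i.$$

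Start with $Y_0=\mathbb R^0$ and $\kappa_1=1/2$. Suppose that $Y_{i-1}$ and $\kappa_i$ are given. On $Y_{i-1}$ the function $c_i$ is continuous and $|c_i|<R+1$. By compactness, for all sufficiently small $h_i$,

$$(y,\xi)\in U_i\cap Q^i\quad\text{and}\quad0\le g_i(y,\xi)-g_{i-1}(y)\le\kappa_i\tag{4.1}$$

whenever $y\in Y_{i-1}$ and $0<|\xi-c_i(y)|\le h_i$. Since $c_i$ is the least minimizer,

$$\gamma_i=\min_{y\in Y_{i-1}}\big[g_i(y,c_i(y)-h_i)-g_{i-1}(y)\big]\in(0,\kappa_i].$$

Take any $e_i\in(0,\gamma_i/4]$. Choose $\eta_i\in(0,h_i/2)$ such that changing the last argument of $g_i$ by at most $\eta_i$ changes its value by at most $e_i/2$. Put

$$\Delta_i(y,a)=g_i(y,a)-g_i(y,a+h_i)-e_i.$$

Then for all $y\in Y_{i-1}$,

$$\Delta_i\big(y,c_i(y)-\eta_i\big)\le-\frac{e_i}2,\qquad\Delta_i\big(y,c_i(y)-h_i+\eta_i\big)\ge\gamma_i-2e_i\ge2e_i.\tag{4.2}$$

Set

$$Y_i=\{(y,\xi):\ y\in Y_{i-1},\ \eta_i\le|\xi-c_i(y)|\le h_i\},\qquad\kappa_{i+1}=e_i/8.$$

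Since $\kappa_{i+1}\le\kappa_i/32$, the tolerances sum to less than one and the construction continues. Moreover, the $e_i$ decrease and $\sum_{j>i}\kappa_j\le e_i/4$. Finally take any $\delta\in(0,e_m/8)$.

*Existence of a solution.* For each word $w$ of length $i-1$, $1\le i\le m$, let $\xi_w$ range over $[\eta_i,h_i-\eta_i]$. Starting from the point $y_\emptyset\in Y_0$, define recursively

$$a_w=c_i(y_w)-\xi_w,\qquad y_{w0}=(y_w,a_w),\qquad y_{w1}=(y_w,a_w+h_i).$$

By induction $y_{w0},y_{w1}\in Y_i$. Therefore all these quantities depend continuously on the vector $(\xi_w)$, which ranges over a box of dimension $2^m-1$. For words of length $m$ we have $y_\omega=x_\omega$. Put

$$E_\omega=g_m(x_\omega)+\sum_j\omega_je_j-\delta v_\omega,\qquad\Psi_w=E_{w00\dots0}-E_{w10\dots0},$$

where $w0$ and $w1$ are padded with zeros to length $m$. Summing (4.1) over the levels beyond $i$ gives

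$$0\le g_m(x_\omega)-g_i(y_{\omega_1\dots\omega_i})\le e_i/4.$$

For $w$ of length $i-1$ it follows that

$$|\Psi_w-\Delta_i(y_w,a_w)|\le e_i/4+2\delta<e_i/2.$$

By (4.2), $\Psi_w<0$ on the face $\xi_w=\eta_i$, and $\Psi_w>0$ on the opposite face.

The Poincaré–Miranda theorem [K] states that a continuous map on a box has a zero if each component has opposite signs on the corresponding pair of opposite faces. So all $\Psi_w$ vanish at some point. At this point $E_\omega$ does not change when the last $1$ in $\omega$ is replaced by $0$. Hence all $E_\omega$ are equal, and taking their common value as $\lambda$ makes (1.4) vanish for every $\omega$.

We have $|a_w|\le R+2$ and $|\lambda|\le R^2+3$, which gives a bound $K$ independent of $s$ and $v$. $\square$

### 4.2 Powers of a Single Parameter

It remains to show that (1.5) separates the scales sufficiently. This is a standard type of consequence of (F.4), and we include the proof.

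**Lemma 4.2.** *Every thick definable set $\mathcal A\subset(0,1)^{r+1}$ contains, for some $\varepsilon\in(0,1)$ and some positive integer $n_0$, the set*

$$W_r(\varepsilon,n_0)=\{s:\ 0<s_0\le\varepsilon,\ \ 0<s_i\le s_{i-1}^{n_0}\text{ for }1\le i\le r\}.$$

*Proof.* We use induction on $r$, the case $r=0$ being the definition. For $s'\in(0,1)^r$ let

$$\varphi(s')=\sup\{\sigma\in[0,1]:\ \{s'\}\times(0,\sigma)\subset\mathcal A\}.$$

This function is definable, and $\{\varphi>0\}$ is thick. Its discontinuities form a set of dimension less than $r$, whose complement is thick by repeated use of (F.3). By induction, $\varphi$ is positive and continuous on some set $W=W_{r-1}(\varepsilon,n_0)$.

For small $\sigma>0$ the set $\{s'\in W:s_{r-1}\ge\sigma\}$ is nonempty and compact. The minimum of $\varphi$ over it is a positive definable function of $\sigma$. By (F.4) it exceeds $\sigma^{n_1}$ for some integer $n_1$ and all small $\sigma$. After decreasing $\varepsilon$ we therefore have $\varphi(s')>s_{r-1}^{n_1}$ on $W$. Hence $W_r(\varepsilon,\max(n_0,n_1))\subset\mathcal A$. $\square$

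*Proof of Theorem 4.1.* Apply Lemma 4.2 to the set of Lemma 4.1. If $n\ge\max(n_0,K)$ and $\mu\le\varepsilon$, then the parameter $s$ given by (1.5) lies in $W_{2m+1}(\varepsilon,n_0)$. $\square$

## 5 The Role of Subanalyticity

Once the regularity hypotheses of Theorem 1.1 are dropped, semi-smoothness no longer permits superlinear convergence. The usual adversary argument for bisection shows that even $C^\infty$ smoothness and monotonicity do not help.

**Proposition 5.1.** *Consider a deterministic method in $\mathbb R$ which chooses $x^k$ from the values of $F$ and of all its derivatives at $x^0,\dots,x^{k-1}$. There is a strictly increasing $C^\infty$ bijection $F:\mathbb R\to\mathbb R$ whose zero $x^*$ satisfies $|x^k-x^*|\ge5^{-k}/10$ for all $k$.*

*Proof.* Let $I_0=[0,1]$ and $\varepsilon_k=e^{-k^2}$. Outside $I_0$, choose $F$ smooth, strictly increasing and unbounded in both directions, with $F(0)=-1$, $F(1)=1$ and all derivatives zero at these two points.

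Given $I_k$ and $x^k$, let $I_{k+1}$ be the second or the fourth fifth of $I_k$, chosen at distance at least $|I_k|/10$ from $x^k$. On the left component of $I_k\setminus I_{k+1}$ let $F$ rise from $-\varepsilon_k$ to $-\varepsilon_{k+1}$. On the right component let it rise from $\varepsilon_{k+1}$ to $\varepsilon_k$. In both cases use a rescaled copy of one fixed strictly increasing smooth function whose derivatives all vanish at its endpoints. This determines $F$ near $x^k$, and hence determines $x^{k+1}$.

The intervals shrink to a point $x^*$, where we put $F(x^*)=0$. On $I_k\setminus I_{k+1}$ the derivative of order $r$ is $O(\varepsilon_k5^{kr})$, which tends to zero as $k\to\infty$. Thus $F$ is $C^\infty$, and the bound holds by construction. $\square$
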